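# Gaussian Mixture Likelihoods Are Almost Surely Non-Degenerate at Every Sample Size

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that, for almost every data set, the nonparametric maximum likelihood estimator of a Gaussian location mixture satisfies its optimality conditions strictly. This holds for every sample size $n$, every dimension $d$ and arbitrary known covariances, whereas earlier arguments need $n$ to be large compared with the number $k$ of atoms. More generally, every stationary mixture with distinct atoms is non-degenerate, and the maximum likelihood estimator with at most $k$ components is unique for every $k$. We also show that the nonparametric estimator, conditioned on having $k$ atoms, has a density if and only if $nd\ge k(d+1)-1$.

## 1 Introduction

Given observations $x=(x_1,\dots,x_n)\in(\mathbb R^d)^n$ with known positive definite precision matrices $A_1,\dots,A_n$, fitting a Gaussian location mixture amounts to maximizing

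$$\ell_x(\mu):=\frac1n\sum_{i=1}^n\log\int\kappa_i\,d\mu,\qquad \kappa_i(\theta):=\exp\Big(-\tfrac12(x_i-\theta)^TA_i(x_i-\theta)\Big)$$

over probability measures $\mu$ on $\mathbb R^d$. Without constraints, a maximizer is a nonparametric maximum likelihood estimator (NPMLE; Kiefer and Wolfowitz, 1956), a standard tool for density estimation and empirical Bayes denoising (Koenker and Mizera, 2014; Soloff et al., 2021). With at most $k$ atoms, one obtains the clustering problem addressed by the EM algorithm (Dempster et al., 1977).

An NPMLE comes with a dual certificate, a function $D\le1$ that equals $1$ on its support. Stable computation requires more: $D$ should reach $1$ *only* at the atoms (strict complementarity), and should do so with a negative definite Hessian (non-degeneracy). Conditions of this kind underlie the analysis of sparse optimization over measures (Duval and Peyré, 2015; Chizat, 2022). They fail for some data sets. Polyanskiy and Sellke (2025) proved that they hold almost surely when $d=1$ and the number of atoms satisfies $n>(2k+2)^2$. However, $k$ is chosen by the data and can be as large as $n$.

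A natural tool is analyticity. The fitted values $\int\kappa_i\,d\mu$ are Gaussian kernel embeddings of $\mu$ evaluated at the observations, and analytic embeddings of two fixed measures differ almost surely at a random location (Chwialkowski et al., 2015). The obstacle is that the estimator is not fixed. It is a function of those same locations, and it may have more parameters than the data have coordinates.

In this paper, we show that the locations can still be treated as free variables: along any analytic family of stationary mixtures, they are algebraically independent of the kernel values. From this we deduce the following, for all $n$, $d$ and $A_1,\dots,A_n$.

- For almost every $x$, the NPMLE is strictly complementary and non-degenerate, with no restriction on its number of atoms.
- For almost every $x$ and every $k$, the likelihood is a Morse function on mixtures with exactly $k$ atoms, and it has a unique maximizer among mixtures with at most $k$ atoms.
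- If the data have a density, then the NPMLE, conditioned on having $k$ atoms, has a density exactly when $nd\ge k(d+1)-1$.

### 1.1 Related Work

Polyanskiy and Sellke (2025) study the univariate model with equal variances. Under the condition $n>(2k+2)^2$, they prove strict complementarity, non-degeneracy and absolute continuity of the NPMLE. They then derive certified algorithms and local linear convergence of EM. Gupta and Mukherjee (2026) follow a similar strategy in $\mathbb R^d$. This strategy fixes a candidate mixture, shows that an average over the observations has a bounded density, and takes a union bound over candidates. The average takes values in a space of dimension at least $k(d+1)$, so it cannot have a density when $nd<k(d+1)$. Our argument needs no relation between $n$, $d$ and $k$. For absolute continuity in dimension one, it replaces $n>(2k+2)^2$ by the sharp condition $n\ge2k-1$. We do not obtain the local bound on the density that Polyanskiy and Sellke prove in their regime.

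The NPMLE is always unique for $d=1$ and equal variances (Lindsay and Roeder, 1993), but not for $d=2$ (Soloff et al., 2021). Wang (2026) proves that it is unique for almost every data set, by differentiating the optimal value and considering a minimal linear dependence. Our Lemma 3.3 adapts that argument. Uniqueness alone does not exclude extra maximizers of $D$ or singular Hessians. For a fixed number of components, Cox (2020) proves almost sure uniqueness in the univariate model when $k\le\sqrt n$. We remove both restrictions.

Okuno (2026), extending an earlier argument that he credits to Wang, uses the theorem of Ax (1971) to show that a Gaussian mixture density has finitely many critical points. We borrow the observation that a critical point is a rational function of the kernel values. Here the data vary as well, and we use the resulting algebraic independence to construct valuations. Degenerating likelihood equations through valuations is a technique of tropical geometry; see Agostini et al. (2023).

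## 2 Background and Notations

Write $f_i:=\int\kappa_i\,d\mu$ and $D_\mu:=\frac1n\sum_i\kappa_i/f_i$. We call $\theta$ a *contact point* of $\mu$ if $D_\mu(\theta)=1$ and $\nabla D_\mu(\theta)=0$.

**Fact 2.1** (Lindsay, 1983; Soloff et al., 2021, Lemma 1). *There is an NPMLE with at most $n$ atoms, and all NPMLEs have the same values $f_1,\dots,f_n$. A measure $\mu$ is an NPMLE if and only if $D_\mu\le1$, in which case it is supported on $\{D_\mu=1\}$.*

**Stationary mixtures.** Let $\Pi_k$ be the manifold of probability measures $\mu=\sum_{j=1}^kw_j\delta_{\theta_j}$ with positive weights and distinct atoms. Its dimension is $k(d+1)-1$. We call $\mu\in\Pi_k$ *stationary* if it is a critical point of $\ell_x$ on $\Pi_k$. We have $\partial_{w_j}\ell_x=D_\mu(\theta_j)$, $\nabla_{\theta_j}\ell_x=w_j\nabla D_\mu(\theta_j)$ and $\sum_jw_jD_\mu(\theta_j)=1$. Hence $\mu$ is stationary exactly when all its atoms are contact points.

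We sometimes append to the atoms a further point $\theta_{k+1}$ of weight $w_{k+1}=0$. For each point $\theta_j$, define

$$E_{ij}:=\kappa_i(\theta_j),\quad p_{ij}:=\frac{E_{ij}}{nf_i},\quad r_{ij}:=nw_jp_{ij},\quad b_{ij}:=A_i(x_i-\theta_j),\quad B_j:=\sum_{i=1}^np_{ij}A_i.$$

The first three form matrices $E$, $P$ and $R$, and each row of $R$ sums to one. We denote by $\widetilde E$ the matrix $E$ with an additional row $E_{0j}:=1$. The point $\theta_j$ is a contact point if and only if

$$\sum_{i=1}^np_{ij}=1\qquad\text{and}\qquad\theta_j=B_j^{-1}\sum_{i=1}^np_{ij}A_ix_i.\tag{1}$$

**Second derivatives.** Direct differentiation gives

$$\nabla^2D_\mu(\theta_j)=\sum_ip_{ij}b_{ij}b_{ij}^T-B_j.\tag{2}$$

For a tangent vector $(\dot w,\dot\theta)$ of $\Pi_k$, so that $\sum_j\dot w_j=0$, let $s_{ij}:=\dot w_j/w_j+b_{ij}^T\dot\theta_j$. The derivative of $\ell_x$ in this direction is $\frac1n\sum_{i,j}r_{ij}s_{ij}$. At a stationary mixture, the Hessian of $\ell_x$ is the quadratic form

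$$H(\dot w,\dot\theta)=\sum_jw_j\dot\theta_j^T\nabla^2D_\mu(\theta_j)\dot\theta_j-\frac1n\sum_i\Big(\sum_jr_{ij}s_{ij}\Big)^2.\tag{3}$$

Let $\bar\theta_i:=\sum_jr_{ij}\theta_j$. With $\mu$ held fixed, $\nabla_{x_i}r_{ij}=r_{ij}A_i(\theta_j-\bar\theta_i)$. The gradient in $x_i$ of the directional derivative above is therefore $A_iM_i/n$, where

$$M_i(\dot w,\dot\theta):=\sum_jr_{ij}\big[\dot\theta_j+(\theta_j-\bar\theta_i)s_{ij}\big].\tag{4}$$

We write $M:=(M_1,\dots,M_n)$ for the resulting linear map into $\mathbb R^{nd}$.

**Transcendence and valuations.** The real-analytic functions on an open ball form an integral domain, and all our function fields are subfields of its field of fractions. Transcendence degrees are taken over $\mathbb R$.

**Fact 2.2** (Ax, 1971, Theorem 3). *If $y_1,\dots,y_s$ are real-analytic on an open ball and $\mathbb Q$-linearly independent modulo constants, then*

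$$\operatorname{trdeg}\mathbb R(y_1,\dots,y_s,e^{y_1},\dots,e^{y_s})\ge s+\operatorname{rank}(\partial y/\partial x),$$

*where the rank is the generic rank of the Jacobian matrix.*

By a *valuation* on a field $K\supset\mathbb R$ we mean a map $v:K^\times\to\mathbb R$, extended by $v(0)=\infty$, that vanishes on $\mathbb R^\times$ and satisfies $v(ab)=v(a)+v(b)$ and $v(a+b)\ge\min(v(a),v(b))$. If exactly one term of a sum has the smallest valuation, the sum has that valuation. The residue field $\{v\ge0\}/\{v>0\}$ contains $\mathbb R$. Every valuation extends to every finite field extension (Lang, 2002, Chapter XII).

## 3 Generic Non-Degeneracy of the Likelihood

We first state the main theorem and reduce it to a question about analytic families of stationary mixtures. We then decouple the data from the kernel values, which settles the question for the Hessians. The remaining claims follow from a valuation that orders the rows and columns of $\widetilde E$.

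**Theorem 3.1.** *Fix $n,d\ge1$ and $A_1,\dots,A_n\succ0$. There is a Lebesgue-null set $\mathcal N\subset\mathbb R^{nd}$ such that, for all $x\notin\mathcal N$ and $k\ge1$, every stationary $\mu\in\Pi_k$ has the following properties.*

*(a) We have $k\le n$, and every $k\times k$ minor of $E$ is nonzero.*

*(b) The only contact points of $\mu$ are its atoms.*

*(c) The matrices $\nabla^2D_\mu(\theta_j)$ and the Hessian $H$ are nonsingular.*

*(d) If $nd\ge k(d+1)-1$, then $M$ is injective.*

*(e) If $k<n$, no other stationary mixture, with any number of atoms, has the same likelihood as $\mu$.*

### 3.1 Reduction to Analytic Branches

A *branch* consists of an open ball $U\subset\mathbb R^{nd}$ and real-analytic maps $w_1,\dots,w_k,\theta_1,\dots,\theta_m$ on $U$, where $m\in\{k,k+1\}$. We require that, for every $x\in U$, the measure $\mu(x):=\sum_{j\le k}w_j(x)\delta_{\theta_j(x)}$ lies in $\Pi_k$ and that $\theta_1(x),\dots,\theta_m(x)$ are distinct contact points of $\mu(x)$. All the quantities of Section 2 then become analytic functions on $U$.

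**Lemma 3.2.** *Let $Z$ be the common zero set of finitely many real-analytic functions on an open subset of $\mathbb R^N\times\mathbb R^{N'}$. Either the projection of $Z$ to $\mathbb R^N$ is null, or $Z$ contains the graph of an analytic map defined on an open ball of $\mathbb R^N$.*

*Proof.* A real-analytic set is a countable union of analytic submanifolds (Bierstone and Milman, 1988, Section 2). If the projection is a submersion at some point of one of them, it has an analytic local section. Otherwise each submanifold has null image, by Sard's theorem. ∎

**Lemma 3.3.** *On a branch, the $m$ columns of $E$ are linearly independent at every $x\in U$. In particular, $m\le n$.*

*Proof.* Let $\beta_i:=1/(nf_i)$, and differentiate the identity $\sum_i\beta_iE_{ij}=1$ with respect to $x_l$. The motion of $\theta_j$ contributes nothing, because $\nabla D_\mu(\theta_j)=0$. Hence

$$\sum_iE_{ij}\nabla_{x_l}\beta_i=\beta_lE_{lj}A_l(x_l-\theta_j).$$

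Suppose that $E\nu=0$ at some point, with $\nu\ne0$ of minimal support. Multiplying by $\nu_j$ and summing over $j$ gives $\sum_jE_{lj}\nu_j\theta_j=0$ for every $l$. Thus, for each coordinate $s$, the vector $(\nu_j\theta_j^{(s)})_j$ lies in $\ker E$. By minimality it is a multiple of $\nu$. So all the $\theta_j$ with $\nu_j\ne0$ coincide. There are at least two such indices because $E$ has positive entries, which is a contradiction. ∎

### 3.2 Decoupling the Data from the Kernel Values

Consider one branch, or two branches over the same ball $U$. Let $K$ be the field generated over $\mathbb R$ by all their functions $E_{ij}$ and $w_j$. It contains the entries of $P$, $R$ and $B_j$. In $nd$ indeterminates $X=(X_1,\dots,X_n)$, define

$$\Theta_j(X):=B_j^{-1}\sum_ip_{ij}A_iX_i,\qquad C_{ij}(X):=\tfrac12\big(X_i-\Theta_j(X)\big)^TA_i\big(X_i-\Theta_j(X)\big).$$

These are linear and quadratic forms whose coefficients lie in $K$ and are analytic on $U$. By (1), substituting the coordinate functions $x$ for $X$ gives $\theta_j=\Theta_j(x)$ and $E_{ij}=e^{-C_{ij}(x)}$.

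For a point $x^0\in U$, a superscript $0$ indicates that the *coefficients* are evaluated at $x^0$, while $X$ remains free. Since $P^0$ has independent columns, the map $\xi\mapsto(\Theta_j^0(\xi))_{j\le m}$ is onto $(\mathbb R^d)^m$. The next result is proved in Appendix A.1.

**Proposition 3.4.** *(i) The $nd$ coordinates of $x$ are algebraically independent over $K$. That is, if $\Phi\in K[X]$ is a nonzero polynomial, then $\Phi(x)$ is not identically zero on $U$.*

*(ii) For every $x^0\in U$ and $\xi\in\mathbb R^{nd}$, there is a valuation $v$ on $K$ such that $v(E_{ij})=-C^0_{ij}(\xi)$ for all $i\ge1$ and all $j$, on each of the branches.*

Part (i) allows us to test an identity at $X=0$ without changing $P$ or $w$.

**Corollary 3.5.** *On a branch with $m=k$, neither $\det\nabla^2D_\mu(\theta_j)$ nor $\det H$ vanishes identically.*

*Proof.* Replace $b_{ij}$ by $A_i(X_i-\Theta_j(X))$ in (2) and (3). Each determinant then has the form $\Phi(x)$ with $\Phi\in K[X]$. At $X=0$, expressions (2) and (3) become

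$$-B_j\qquad\text{and}\qquad-\sum_jw_j\dot\theta_j^TB_j\dot\theta_j-n\|P\dot w\|^2.$$

Both are negative definite, the second by Lemma 3.3. Hence $\Phi(0)\ne0$, and Proposition 3.4(i) applies. ∎

### 3.3 Strict Complementarity

The equation $D_\mu(\theta_{k+1})=1$ involves only elements of $K$, so the previous argument cannot rule it out. We use part (ii) instead, with a vector $\xi$ that places all the points $\Theta_j^0(\xi)$ on a line. The valuations of the kernel values then form a strict Monge array. The construction is given in Appendix A.2.

**Proposition 3.6.** *On a branch with $n\ge2$, there are a valuation $v$ on $K$ and total orders $\prec$ on the rows $\{0,\dots,n\}$ and the columns $\{1,\dots,m\}$ of $\widetilde E$ such that*

$$v(E_{ij})+v(E_{lj'})<v(E_{ij'})+v(E_{lj})\qquad\text{whenever }i\prec l\text{ and }j\prec j'.\tag{5}$$

*In every minor of $\widetilde E$, the order-preserving matching gives the unique term of smallest valuation. In particular, no minor vanishes identically.*

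**Proposition 3.7.** *There is no branch with $m=k+1$.*

*Proof.* Suppose there is one. Then $n\ge2$ by Lemma 3.3, and we take $v$ and $\prec$ from Proposition 3.6. Set $f_0:=1$, $u_0:=-1$, and $u_i:=1/n$ for $i\ge1$. No nonempty proper subfamily of $u_0,\dots,u_n$ sums to zero.

For each column $j$, let $\sigma_j$ be an element of smallest valuation among $E_{ij}/f_i$, $0\le i\le n$. Define $G_{ij}:=E_{ij}/(f_i\sigma_j)$ and $\omega_j:=\sigma_jw_j$. Then $v(G_{ij})\ge0$ and $\omega_m=0$. The definition of $f_i$ and the first equation of (1) give

$$\sum_{j=1}^mG_{ij}\omega_j=1\quad(0\le i\le n),\qquad\sum_{i=0}^nu_iG_{ij}=0\quad(1\le j\le m).\tag{6}$$

Denote residues by bars, and call $i$ a *neighbor* of $j$ if $\bar G_{ij}\ne0$. Every column has a neighbor, and so at least two by (6). Let $\mathrm{lo}(j)\prec\mathrm{hi}(j)$ be its first and last neighbors.

Inequality (5) also holds for $G$, since row and column factors cancel. If $j\prec j'$ and $\mathrm{lo}(j')\prec\mathrm{hi}(j)$, then taking $i=\mathrm{lo}(j')$ and $l=\mathrm{hi}(j)$ would give $v(G_{ij})+v(G_{lj'})<0$, which is impossible. Therefore

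$$\mathrm{lo}(j)\prec\mathrm{hi}(j)\preceq\mathrm{lo}(j')\qquad\text{whenever }j\prec j'.\tag{7}$$

By (7), the $m\times m$ submatrix of $\bar G$ on the rows $\mathrm{lo}(j)$ is triangular with nonzero diagonal. The corresponding minor of $G$ thus has valuation zero. Cramer's rule applied to (6) gives $v(\omega_j)\ge0$ for all $j$, so both systems in (6) can be reduced to the residue field.

Now let $S:=\{i:i\preceq\mathrm{lo}(m)\}$. This set is nonempty and omits $\mathrm{hi}(m)$. By (7), a column $j\prec m$ has all its neighbors in $S$, and a column $j\succ m$ has none. In either case $\sum_{i\in S}u_i\bar G_{ij}=0$. Since $\omega_m=0$, we obtain

$$\sum_{i\in S}u_i=\sum_{j=1}^m\bar\omega_j\sum_{i\in S}u_i\bar G_{ij}=0,$$

a contradiction. ∎

### 3.4 Sensitivity to the Data and Absence of Ties

Two further properties of branches are needed. They are proved in Appendices A.3 and A.4.

**Proposition 3.8.** *On a branch with $m=k$ and $nd\ge k(d+1)-1$, the map $M$ is injective at some point of $U$.*

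**Proposition 3.9.** *Let $\mu(x)\in\Pi_k$ and $\mu'(x)\in\Pi_{k'}$ be branches over the same ball $U$, with $k<n$. If $\ell_x(\mu(x))=\ell_x(\mu'(x))$ throughout $U$, then $\mu(x)=\mu'(x)$ for some $x\in U$.*

*Proof of Theorem 3.1.* Fix the numbers of atoms involved, and use the data, weights and points as coordinates. Positivity of the weights, distinctness of the points and, for (e), the condition $\mu\ne\mu'$ define an open set. On this set, each possible failure is described by the contact equations together with finitely many further analytic equations.

If a failure occurred for a non-null set of data, Lemma 3.2 would give a branch, or a pair of branches for (e), on which it occurs at every point. This is excluded for (a) by Lemma 3.3 and Proposition 3.6, the claim on minors being trivial when $n=1$. It is excluded for (b) by Proposition 3.7, for (c) by Corollary 3.5, for (d) by Proposition 3.8, and for (e) by Proposition 3.9. We take $\mathcal N$ to be the union of these countably many null sets. ∎

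**Remark 3.10.** An exceptional set is necessary. In the equilateral example of Soloff et al. (2021, Lemma 2), a point mass is an NPMLE and has three additional contact points.

## 4 Consequences for Estimation and Computation

The results of this section are proved in Appendix A.5.

**Theorem 4.1.** *There is an open set $\mathcal G\subset\mathbb R^{nd}$ of full measure such that, for $x\in\mathcal G$, the NPMLE $\hat\mu$ is unique, has at most $n$ atoms, and satisfies*

$$D_{\hat\mu}<1\ \text{ outside }\operatorname{supp}\hat\mu,\qquad\nabla^2D_{\hat\mu}\prec0\ \text{ on }\operatorname{supp}\hat\mu,\qquad H\prec0.$$

*On $\mathcal G$, the number of atoms is locally constant, and the weights and atoms are locally analytic functions of $x$. Moreover, for every $x\notin\mathcal N$ and every $k\ge1$, the function $\ell_x$ has exactly one maximizer among measures with at most $k$ atoms.*

**Law of the estimator.** Counting parameters gives the only obstruction to absolute continuity.

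**Theorem 4.2.** *Let $x$ have a density on $\mathbb R^{nd}$, and suppose that $\mathbb P(\hat\mu\in\Pi_k)>0$. The law of $\hat\mu$ given $\hat\mu\in\Pi_k$ is absolutely continuous on $\Pi_k$ if $nd\ge k(d+1)-1$, and singular otherwise. If the density of $x$ is positive everywhere, then $\mathbb P(\hat\mu\in\Pi_k)>0$ for all $1\le k\le n$.*

**Accuracy of numerical solutions.** Theorem 4.1 converts accuracy in likelihood into accuracy in the Wasserstein distance $W_1$.

**Proposition 4.3.** *Let $x\in\mathcal G$, and let $\mathcal B$ be a closed ball containing the atoms of $\hat\mu$. There are constants $c,C>0$, depending on $x$, $\mathcal B$ and the $A_i$, such that every probability measure $\mu$ on $\mathcal B$ satisfies*

$$\ell_x(\hat\mu)-\ell_x(\mu)\ge c\,W_1(\mu,\hat\mu)^2.$$

*Every maximizer $\hat\mu_h$ of $\ell_x$ over measures on a finite $h$-net of $\mathcal B$ satisfies $W_1(\hat\mu_h,\hat\mu)\le Ch$.*

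The order $h$ cannot be improved for general nets, since an atom may lie at distance of order $h$ from the net. Polyanskiy and Sellke (2025, Theorem 1.9) obtain the order $h^{1/3}$ in their setting, together with a certificate, which we do not provide.

**Fixed points of EM.** The EM update is $w_j\leftarrow w_jD_\mu(\theta_j)$ and $\theta_j\leftarrow B_j^{-1}\sum_ip_{ij}A_ix_i$. Its fixed points in $\Pi_k$ are the stationary mixtures.

**Proposition 4.4.** *Let $x\notin\mathcal N$. Every fixed point of EM in $\Pi_k$ is either a strict local maximum of $\ell_x$, to which EM converges locally at a linear rate, or a point at which the Jacobian of the update has an eigenvalue larger than one. The NPMLE is of the first kind.*

**Conclusion.** For Gaussian location mixtures with known covariances, almost sure non-degeneracy needs no condition on the sample size, the dimension or the number of atoms. Our proof is qualitative. It does not bound the probability that the likelihood is nearly degenerate, which would be needed to turn Propositions 4.3 and 4.4 into running-time bounds.

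# Supplementary Material

## A Proofs

### A.1 Proof of Proposition 3.4

**The weights are algebraic over the kernel values.** On each branch, the weights solve

$$\sum_{i=1}^n\frac{E_{ij}}{\sum_{l\le k}E_{il}w_l}=n,\qquad1\le j\le k.$$

The Jacobian of this system in $w$ has entries $-\sum_iE_{ij}E_{il}/f_i^2$, and it is invertible by Lemma 3.3. Hence any derivation of $K$ that vanishes on $\mathbb R$ and on all the $E_{ij}$ also vanishes on the weights, and is zero. In characteristic zero, a finitely generated extension with no nonzero derivation over its base is algebraic (Lang, 2002, Chapter VIII, Section 5). So $K$ is a finite extension of the field generated by the $E_{ij}$.

**Proof of (i).** Let $c_{ij}:=C_{ij}(x)$, so that $E_{ij}=e^{-c_{ij}}$. Among these functions, taken over all the branches, choose a basis $c_1,\dots,c_L$ of their $\mathbb Q$-span modulo constants. Then

$$c_{ij}=\sum_{l=1}^L\gamma_{ijl}c_l+\gamma_{ij0},\qquad\gamma_{ijl}\in\mathbb Q\ \ (l\ge1),\quad\gamma_{ij0}\in\mathbb R.\tag{8}$$

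It follows that $K$ is algebraic over $\mathbb R(e^{-c_1},\dots,e^{-c_L})$, and so $\operatorname{trdeg}K\le L$.

Let $N:=nd$, and list the coordinates of $x$ as $t_1,\dots,t_N$. The $\mathbb Q$-span of finitely many functions is countable. We can therefore choose nonzero reals $\lambda_1,\dots,\lambda_N$, one after another, such that

$$-c_1,\dots,-c_L,\ \lambda_1t_1,\dots,\lambda_Nt_N$$

are $\mathbb Q$-linearly independent modulo constants. Their Jacobian has rank $N$. By Fact 2.2, these functions and their exponentials generate a field of transcendence degree at least $L+2N$. Apart from the $N$ functions $e^{\lambda_st_s}$, all the generators lie in $K(x)$. Hence

$$L+N\le\operatorname{trdeg}K(x)\le\operatorname{trdeg}K+N\le L+N.$$

Equality holds throughout. This proves (i), and it also shows that $e^{-c_1},\dots,e^{-c_L}$ are algebraically independent over $\mathbb R$.

**Proof of (ii).** Let $C_l$ be the quadratic form associated with $c_l$. By (8) and (i), the polynomial $C_{ij}-\sum_l\gamma_{ijl}C_l-\gamma_{ij0}$ is zero. By homogeneity, $\gamma_{ij0}=0$ and $C_{ij}=\sum_l\gamma_{ijl}C_l$.

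Let $N_0$ be a common denominator of the $\gamma_{ijl}$, and set $z_l:=e^{-c_l/N_0}$. The $z_l$ are algebraically independent, and $E_{ij}=\prod_lz_l^{N_0\gamma_{ijl}}$. Give $z_l$ the weight $-C_l^0(\xi)/N_0$, and assign to each nonzero real polynomial in $z$ the smallest weight of its monomials. This defines a valuation on $\mathbb R(z_1,\dots,z_L)$ with

$$v(E_{ij})=-\sum_l\gamma_{ijl}C^0_l(\xi)=-C^0_{ij}(\xi).$$

Extend it to the finite extension $K(z_1,\dots,z_L)$, and then restrict it to $K$. ∎

### A.2 Proof of Proposition 3.6

Fix $x^0\in U$. Let $e_1$ be the first basis vector of $\mathbb R^d$, and set $\alpha_i:=e_1^TA_ie_1>0$. For $q\in\mathbb R^n$, with the convention $\alpha_0=q_0=0$, define

$$g_i(y):=q_iy-\tfrac12\alpha_iy^2\quad(0\le i\le n),\qquad y_j(q):=\frac{\sum_ip^0_{ij}q_i}{\sum_ip^0_{ij}\alpha_i}.$$

**Placing the points on a line.** There are vectors $\eta_1,\dots,\eta_n\in\mathbb R^d$ with first coordinates $q_1,\dots,q_n$ such that

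$$\sum_ip^0_{ij}\eta_i=y_j(q)B^0_je_1\qquad\text{for all }j.$$

Indeed, the first coordinate of this system holds by the definition of $y_j(q)$. Each other coordinate is solvable because $P^0$ has independent columns. With $\xi_i:=A_i^{-1}\eta_i$, we get $\Theta_j^0(\xi)=y_j(q)e_1$. The valuation of Proposition 3.4(ii) then satisfies

$$v(E_{ij})=\rho_i+g_i(y_j(q)),\qquad0\le i\le n,\tag{9}$$

where $\rho_0:=0$ and $\rho_i:=-\frac12\xi_i^TA_i\xi_i$ for $i\ge1$.

**Ordering rows and columns.** Let $q^*:=(1,0,\dots,0)$. Since $n\ge2$ and $P^0$ has positive entries, each $y_j(q^*)$ lies in $(0,1/\alpha_1)$. Choose any compact interval $I\subset(0,1/\alpha_1)$ that contains these values in its interior.

At $q=q^*$, the following hold throughout $I$:

- $g_1'>g_0'>g_i'$ for all $i\ge2$;
- $g_i'\ne g_l'$ for all $i,l\ge2$ with $\alpha_i\ne\alpha_l$.

Both properties persist for $q$ near $q^*$, as does $y_j(q)\in I$. For $i,l\ge2$ with $\alpha_i=\alpha_l$, we have $g_i'-g_l'=q_i-q_l$. The linear forms $y_j$ are distinct, since the columns of $P^0$ are not proportional.

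We may thus take $q$ near $q^*$ and outside finitely many hyperplanes, so that the $y_j(q)$ are distinct points of $I$ and no two of the derivatives $g_i'$ meet on $I$. Define $i\prec l$ if $g_i'>g_l'$ on $I$, and $j\prec j'$ if $y_j(q)<y_{j'}(q)$. The first two rows are $1$ and $0$. When $i\prec l$, the function $g_l-g_i$ is strictly decreasing on $I$, which together with (9) gives (5).

Finally, a matching of rows to columns that does not preserve the order contains an inversion. By (5), exchanging the inverted pair strictly lowers the valuation of the corresponding term. This proves the statement on minors. ∎

### A.3 Proof of Proposition 3.8

Choose $x^0$ at which all $k\times k$ minors of $E$, and hence of $R$, are nonzero. This is possible by Proposition 3.6 and analyticity, and is trivial for $n=1$.

In (4), replace $x_i$ by $X_i$ and $\theta_j$ by $\Theta_j(X)$. This gives a matrix $M(X)$ over $K[X]$. It suffices to find a real value of $X$ at which $M^0(X)$ is injective. Some maximal minor of $M(X)$ is then a nonzero polynomial, and Proposition 3.4(i) concludes. We drop the superscript $0$ from $R$ and $w$.

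Given $\tau_1,\dots,\tau_k\in\mathbb R^d$, choose $\xi$ with $\Theta^0_j(\xi)=\tau_j$ for all $j$. Write $a_j:=\dot w_j/w_j$. As $\varepsilon\to0$, the map $(\dot w,\dot\theta)\mapsto M^0(\varepsilon\xi)(\dot w/\varepsilon,\dot\theta)$ converges to a linear map whose component in the coordinate $s\le d$ is

$$R\big(\dot\theta^{(s)}+\tau^{(s)}\circ a\big)-(R\tau^{(s)})\circ(Ra)\in\mathbb R^n,\tag{10}$$

where $\circ$ is the entrywise product. Injectivity is an open condition, so it is enough to choose $\tau$ for which this limit is injective.

Let $V$ be the column space of $R$. A nonzero vector of $V$ has at most $k-1$ zero entries. Hence, for each set $S$ of $n-k+1$ indices, the vectors of $V$ supported in $S$ form a line, spanned by a vector $\zeta_S$ whose support is exactly $S$.

The hypothesis reads $d(n-k)+1\ge k$, and we have $k\le n$. We can therefore choose sets $S_1,\dots,S_d$ of size $n-k+1$ that all contain the index $1$ and whose union has at least $k$ elements. Choose $\tau$ such that $R\tau^{(s)}=\zeta_{S_s}$ for each $s$.

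Suppose that (10) vanishes for every $s$. Then $\zeta_{S_s}\circ(Ra)$ belongs to $V$ and is supported in $S_s$, so it is a multiple of $\zeta_{S_s}$. Thus $Ra$ is constant on each $S_s$, with the common value $\lambda:=(Ra)_1$. Since $R\mathbf 1=\mathbf 1$, the vector $R(a-\lambda\mathbf 1)$ has at least $k$ zeros, and so $a=\lambda\mathbf 1$. The constraint $\sum_jw_ja_j=0$ gives $a=0$. Then (10) gives $R\dot\theta^{(s)}=0$ for every $s$, whence $\dot\theta=0$. ∎

### A.4 Proof of Proposition 3.9

In this proof, primes refer to the second branch. We apply Proposition 3.4 to the two branches together.

**The column spaces coincide.** By stationarity, the gradient in $x_i$ of $x\mapsto\ell_x(\mu(x))$ is $A_i(\bar\theta_i-x_i)/n$. Hence $\bar\theta_i=\bar\theta_i'$ on $U$, and Proposition 3.4(i) gives

$$\sum_jr_{ij}\Theta_j(X)=\sum_jr'_{ij}\Theta'_j(X),\qquad1\le i\le n.\tag{11}$$

At every $x^0\in U$, the maps $\Theta^0$ and $\Theta'^0$ are onto. So $R$ and $R'$, and therefore $P$ and $P'$, have the same column space at every point. By Lemma 3.3, $k'=k$ and $P'=PT$, where $T:=(P^TP)^{-1}P^TP'$ is invertible over $K$. The columns of $T$ sum to one, because those of $P$ and $P'$ do. Setting $f_0=f_0'=1$, we obtain

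$$(E'_{ij}/f'_i)_{0\le i\le n,\,j\le k}=(E_{ij}/f_i)_{0\le i\le n,\,j\le k}\;T.\tag{12}$$

It suffices to show that $P=P'$ at one point, up to the order of the columns. The atoms then agree by (1). The weights agree as well, because $Pw=\mathbf 1/n=P'w'$ and $P$ is injective. If $k=1$, then $T=1$ and we are done. Assume from now on that $2\le k\le n-1$.

**A common valuation.** Choose $x^0$ at which all $k\times k$ minors of $\widetilde E$ are nonzero. For $q\in\mathbb R^n$, construct $\xi$ from the first branch as in Appendix A.2. By (11) and the injectivity of $R'^0$, each $\Theta_j'^0(\xi)$ is also a multiple of $e_1$. The first coordinate of the equation $B_j'^0\Theta_j'^0(\xi)=\sum_ip_{ij}'^0\eta_i$ shows that this multiple is

$$y_j'(q):=\frac{\sum_ip_{ij}'^0q_i}{\sum_ip_{ij}'^0\alpha_i}.$$

So (9) holds for both branches, with the same $v$, $\rho_i$ and $g_i$.

Take $I$ to contain all the $y_j(q^*)$ and $y'_j(q^*)$ in its interior. As in Appendix A.2, after relabeling the columns of each branch, there is an open ball $Q$ of vectors $q$ on which

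$$y_1<\dots<y_k,\qquad y_1'<\dots<y_k',$$

all these points lie in $I$, and the rows have a fixed order $i_1\prec\dots\prec i_{n+1}$ with $i_2=0$.

**Comparing minors.** Fix $q\in Q$ and let $\psi_i:=v(f_i)-v(f_i')$. Take the minors of both sides of (12) on rows $l_1\prec\dots\prec l_k$. Their valuations are given by the order-preserving matchings, so

$$\sum_{t=1}^k\big[g_{l_t}(y_t)-g_{l_t}(y_t')-\psi_{l_t}\big]=-v(\det T).\tag{13}$$

The right side does not depend on the rows. Fix $1\le t\le k-1$, and set $i:=i_{t+1}$ and $l:=i_{t+2}$. Consider the row sets

$$\{i_1,\dots,i_{t-1},\ast,i_{t+3},\dots,i_{k+2}\}\qquad\text{and}\qquad\{i_1,\dots,i_t,\ast,i_{t+3},\dots,i_{k+1}\},$$

with $\ast\in\{i,l\}$. They exist because $k+2\le n+1$. The row $\ast$ occupies position $t$ in the first set and position $t+1$ in the second. Subtracting (13) for $\ast=i$ from (13) for $\ast=l$ gives

$$(g_l-g_i)(y_j)-(g_l-g_i)(y_j')=\psi_l-\psi_i\qquad\text{for }j\in\{t,t+1\}.$$

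With $\delta_j:=y_j-y_j'$ and $\bar y_j:=(y_j+y_j')/2$, it follows that, for all $q\in Q$,

$$\delta_t\big[q_l-q_i-(\alpha_l-\alpha_i)\bar y_t\big]=\delta_{t+1}\big[q_l-q_i-(\alpha_l-\alpha_i)\bar y_{t+1}\big].\tag{14}$$

**Varying $q$.** We claim that some $z\in\mathbb R^n$ satisfies $(P^0)^Tz=0$ and $z_l\ne z_i$, where $z_0:=0$. Let $\mathbf e_1,\dots,\mathbf e_n$ be the basis vectors of $\mathbb R^n$, and let $\mathbf e_0:=0$. If the claim fails, then $\mathbf e_l-\mathbf e_i=P^0\nu$ for some $\nu\ne0$. The vector $\widetilde E(x^0)\nu$ then vanishes in every row other than $i$ and $l$. This includes row $0$ when $i,l\ge1$, since in that case $\sum_j\nu_j=\mathbf 1^TP^0\nu=0$. It thus has $n-1\ge k$ zeros, contradicting the choice of $x^0$.

Replacing $q$ by $q+\varepsilon z$ changes $q_l-q_i$ but none of the $y_j$ or $y'_j$, because $P^0$ and $P'^0$ have the same column space. So (14) forces $\delta_t=\delta_{t+1}$. Since $t$ was arbitrary, all the $\delta_j$ are equal on $Q$.

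Finally, take $t=1$, so that $i=0$ and $\alpha_l-\alpha_i>0$. Then (14) reduces to $\delta_1(\bar y_2-\bar y_1)=0$. As $\bar y_1<\bar y_2$, all the $\delta_j$ vanish on $Q$. The linear forms $y_j$ and $y_j'$ therefore coincide. The corresponding columns of $P^0$ and $P'^0$ are proportional and both sum to one, so they are equal. ∎

### A.5 Proofs of the Results of Section 4

*Proof of Theorem 4.1.* Let $\mathcal G$ be the set of $x$ for which some finitely supported NPMLE $\hat\mu$ has three properties:

- its matrix $E$ has independent columns;
- $\{D_{\hat\mu}=1\}=\operatorname{supp}\hat\mu$;
- $\nabla^2D_{\hat\mu}\prec0$ at every atom.

By Fact 2.1, a finitely supported NPMLE exists and is stationary, and every point of $\{D_{\hat\mu}=1\}$ is a global maximum of $D_{\hat\mu}$ and hence a contact point. Theorem 3.1(a)–(c) thus shows that $\mathcal G$ contains the complement of $\mathcal N$.

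Let $x\in\mathcal G$. Any other NPMLE has the same fitted values and the same certificate, so it is supported on the atoms of $\hat\mu$. It equals $\hat\mu$ by independence of the columns. Both terms of (3) are nonpositive. If $H(\dot w,\dot\theta)=0$, then $\dot\theta=0$ by the first term and $P\dot w=0$ by the second. Hence $H\prec0$.

By the analytic implicit function theorem, $\hat\mu$ extends to an analytic family of stationary mixtures $\mu(x')$ for $x'$ near $x$. As $x'\to x$, the certificates $D_{\mu(x')}$ converge to $D_{\hat\mu}$ uniformly on $\mathbb R^d$, together with their first two derivatives. Choose small disjoint closed balls around the atoms of $\hat\mu$ on which $\nabla^2D_{\hat\mu}\prec0$. Outside these balls, $\sup D_{\hat\mu}<1$, because $D_{\hat\mu}$ vanishes at infinity. Both properties persist for $x'$ close to $x$, and each ball then contains an atom of $\mu(x')$, which is a contact point. So $D_{\mu(x')}\le1$, with equality only at the atoms. By Fact 2.1, $\mu(x')$ is an NPMLE. Independence of the columns also persists, so $x'\in\mathcal G$. This proves openness and analyticity.

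It remains to treat measures with at most $k$ atoms. The set $\{(\kappa_i(\theta))_i:\theta\in\mathbb R^d\}\cup\{0\}$ is compact, so $\prod_if_i$ attains its maximum over convex combinations of $k$ of its points. A maximizing combination puts no weight on $0$, since moving that weight to any other point increases every $f_i$. Hence a maximizer exists. Every maximizer is stationary in some $\Pi_{k'}$ with $k'\le k$. If $k<n$, uniqueness follows from Theorem 3.1(e). If $k\ge n$, every maximizer is an NPMLE by Fact 2.1, and so equals $\hat\mu$. ∎

*Proof of Theorem 4.2.* The set $\mathcal G_k:=\{x\in\mathcal G:\hat\mu\in\Pi_k\}$ is open, and $\hat\mu:\mathcal G_k\to\Pi_k$ is analytic. If $nd<k(d+1)-1$, its image is null, so the conditional law is singular.

Otherwise, implicit differentiation shows that the derivative of $\hat\mu$ is $-H^{-1}$ times the transpose of the map $(A_iM_i/n)_{i\le n}$. By Theorem 3.1(d), it is onto for every $x\in\mathcal G_k\setminus\mathcal N$. So $\hat\mu$ is a submersion on an open subset of $\mathcal G_k$ of full measure. Preimages of null sets under a submersion are null, by the local normal form and Fubini's theorem. This gives absolute continuity.

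For the last claim, we exhibit an open set of data on which the NPMLE has exactly $k$ atoms. Split the indices into $k$ nonempty groups. Place the observations of group $j$ within distance $\delta\le1$ of a center $z_j$, with the centers at mutual distances at least $L$. The constants below depend only on $n$ and the $A_i$.

For any NPMLE, write $D=\sum_i\beta_i\kappa_i$ with $\beta_i=1/(nf_i)$. From $f_i\le1$ and $D(x_i)\le1$, we get $1/n\le\beta_i\le1$ and $f_i\ge1/n$. If $D(\theta)=1$, then $\kappa_i(\theta)\ge1/n$ for some $i$, so $\theta$ lies within a distance $C_0$ of some center. Conversely, since $f_i\ge1/n$, each ball $B(z_j,C_0)$ meets the support.

Given $\delta$, take $L$ so large that these balls are disjoint and that $\kappa_i(\theta)(1+\|x_i-z_j\|^2)\le\delta$ on $B(z_j,C_0)$ for every $i$ outside group $j$. By (1), every contact point in this ball lies within $C_1\delta$ of $z_j$. On $B(z_j,C_1\delta)$, we have

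$$\nabla^2D=-\sum_{i\in\text{group }j}\beta_iA_i+O(\delta),$$

which is negative definite for small $\delta$. So each of the $k$ balls contains exactly one atom. ∎

*Proof of Proposition 4.3.* Let $\Delta:=\ell_x(\hat\mu)-\ell_x(\mu)$ and $t_i:=f_i(\mu)/f_i(\hat\mu)$. Since $f_i(\hat\mu)\ge1/n$, we have $t_i\in(0,n]$. On this interval, $-\log t\ge1-t+(t-1)^2/(2n^2)$. Therefore

$$\Delta\ge\int(1-D_{\hat\mu})\,d\mu+\frac1{2n^3}\sum_i(t_i-1)^2.\tag{15}$$

By Theorem 4.1 and compactness, $1-D_{\hat\mu}(\theta)\ge c_1\operatorname{dist}(\theta,\operatorname{supp}\hat\mu)^2$ on $\mathcal B$, for some $c_1>0$. Let $\tilde\mu$ be obtained from $\mu$ by moving each point to a nearest atom of $\hat\mu$. The first term of (15) and the Cauchy–Schwarz inequality give $W_1(\mu,\tilde\mu)=O(\sqrt\Delta)$.

The $\kappa_i$ are Lipschitz, so the second term of (15) gives $|f_i(\tilde\mu)-f_i(\hat\mu)|=O(\sqrt\Delta)$. As $E$ has independent columns, the weights of $\tilde\mu$ and $\hat\mu$ differ by $O(\sqrt\Delta)$. Hence $W_1(\mu,\hat\mu)=O(\sqrt\Delta)$, which is the first claim.

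For the second, move each atom of $\hat\mu$ to a nearest point of the net. By stationarity and Taylor's theorem on $\mathcal B^k$, this lowers $\ell_x$ by $O(h^2)$. So $\Delta=O(h^2)$ for $\mu=\hat\mu_h$, and the first claim applies. ∎

*Proof of Proposition 4.4.* Following Xu and Jordan (1996), we view EM as preconditioned gradient ascent. In the coordinates $(w,\theta)$, the update adds $J^{-1}\nabla\ell_x$, where $J$ is the positive definite form

$$J(\dot w,\dot\theta):=\sum_j\dot w_j^2/w_j+\sum_jw_j\dot\theta_j^TB_j\dot\theta_j$$

on the tangent space. At a fixed point, the Jacobian of the update is $J^{-1}(J+H)$. From (2), (3) and the identities $\sum_ip_{ij}=1$ and $\sum_ip_{ij}b_{ij}=0$, we get

$$(J+H)(\dot w,\dot\theta)=\frac1n\sum_i\Big[\sum_jr_{ij}s_{ij}^2-\Big(\sum_jr_{ij}s_{ij}\Big)^2\Big]\ge0.$$

The Jacobian is thus self-adjoint for $J$ and has nonnegative eigenvalues. By Theorem 3.1(c), $H$ is nonsingular. If $H\prec0$, the point is a strict local maximum and all eigenvalues lie in $[0,1)$, so the update is a contraction near the fixed point in the norm given by $J$. Otherwise $H$ has a positive direction, and some eigenvalue exceeds one. At the NPMLE, $H\prec0$ by Theorem 4.1. ∎
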